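\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\joint}{\mathrm{joint}}
\allowdisplaybreaks

\begin{document}
\title{On the Cost of the Gibbs Relaxation in Transfer Learning: Separating Individual-Sample from Joint Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transfer learning bounds of Wu, Manton, Aickelin and Zhu charge a learner for the individual-sample information $\sum_i I(W;Z_i)$ and for the divergence $D(\mu\|\mu')$ between source and target. To obtain an algorithm, they relax the sum to the joint information $I(W;Z^n)$ and arrive at the Gibbs algorithm. We determine how much this relaxation can lose, by proving lower bounds that hold for every accurate learner with arbitrary predictors. First, we construct a family of binary classification targets that can be learned without error while the individual-sample information grows arbitrarily slowly with $D(\mu\|\mu')$. Every learner that uniformly beats random guessing on this family has unbounded joint information, at every sample size. Second, for each large $n$ we construct a partial concept class that can be learned without error from $n$ examples with $\sum_i I(W;Z_i)\le 2\ln n+1$, for all realizable targets and all sources $\mu\ll\mu'$. With $N=n^b$ examples, $1\le b<2$, every learner with vanishing error needs joint information $(2-b-o(1))\,n\ln n$ on some realizable distribution, and the leading constant is the best possible. As a consequence, in a classification problem with a reject option, the relaxation turns a minimax risk certificate of order $\ln n/n$ into one of order at least $1/\sqrt n$.
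\end{abstract}

\section{Introduction}
In transfer learning, a learner receives examples from a source distribution $\mu$, and possibly some from a target distribution $\mu'$, and must return a hypothesis $W$ with small risk on the target. Wu, Manton, Aickelin and Zhu \cite{wu} bound this risk using three quantities: the empirical risk $\hat L(W)$, the divergence $D(\mu\|\mu')$, and the information $I(W;Z_i)$ that the hypothesis retains about each training example.

Since the learner cannot change the divergence, Section IV-B of \cite{wu} proposes to choose the algorithm that minimizes
\begin{equation}\label{eq:original}
\E[\hat L(W)]+\frac1k\sum_{i=1}^n I(W;Z_i).
\end{equation}
This problem is not solved there. The sum is replaced by its upper bound $I(W;Z^n)$, and then by the divergence from a fixed prior, after which the minimizer is the Gibbs algorithm. We ask how much could be gained by keeping \eqref{eq:original}.

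The two kinds of information are known to be far apart for particular algorithms \cite{bu,haru}. That does not answer the question, because after the relaxation one is free to choose a different algorithm. We need a learning problem in which some accurate learner has small individual-sample information and \emph{every} accurate learner has large joint information. Our contributions are as follows.

\begin{itemize}
\item[1.] The loss can be unbounded. For every positive nondecreasing unbounded function $\psi$, there is a family of binary classification targets with an errorless learner satisfying $\sum_iI(W;Z_i)\le\psi(D(\mu\|\mu'))$. On this family, no learner with uniformly bounded joint information has worst-case error below $1/2$, even when $\mu=\mu'$ (Theorem~\ref{thm:unbounded}).

\item[2.] A gap remains in the distribution-free realizable setting. For each large $n$, there is a partial concept class with an errorless learner that uses $n$ examples and has $\sum_iI(W;Z_i)\le2\ln n+1$. Every accurate learner with $N\ge n$ examples needs joint information at least about $n\ln(n^2/N)-O(n\ln\ln n)$ (Theorem~\ref{thm:free}). A subsampling argument shows that the leading term cannot be increased, and that $\psi$ above cannot be bounded.

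\item[3.] The relaxation can change the convergence rate. For source-only, distribution-free problems with bounded loss, a rate $n^{-\gamma}$ with $0<\gamma<1$ for the minimax value of \eqref{eq:original} at $k=n$ becomes at worst $(\ln n/n)^{\gamma/(1+\gamma)}$, and this is attained. The fast rate $\ln n/n$ can become as slow as $1/\sqrt n$ (Corollary~\ref{cor:rates}).
\end{itemize}

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:main} states the main results. Section~\ref{sec:rates} applies them to convergence rates, Section~\ref{sec:example} presents the construction, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

\section{Literature Review}\label{sec:lit}
\subsection{Individual-sample and joint information}
Generalization bounds in terms of $I(W;Z^n)$ are due to Russo and Zou \cite{russo} and to Xu and Raginsky \cite{xu}, who also derived the Gibbs algorithm from information regularization. Bu, Zou and Veeravalli \cite{bu} introduced the individual-sample bounds on which \cite{wu} builds. They noted that the Gaussian sample mean has finite individual-sample information and infinite joint information. That gap is easy to remove: in one dimension, adding independent Gaussian noise with the variance of the sample mean doubles the excess risk and reduces the joint information to $\frac12\ln2$.

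The closest earlier construction is that of Harutyunyan, Ver Steeg and Galstyan \cite{haru}. Their algorithm outputs a random partition of the domain that has the training set as one block. Under the uniform distribution, the output is independent of each example but has large joint information. They use this to rule out sample-wise tail bounds. The information is not needed for learning, since a constant hypothesis does at least as well. In the other direction, Zhu and Bu \cite{zhubu} show that the individual-sample and joint versions of the symmetrized KL information agree asymptotically for the Gibbs algorithm.

\subsection{Lower bounds for all learners}
Bassily et al.\ \cite{bassily} and Livni and Moran \cite{lm} proved information lower bounds for learning thresholds. For total binary classes, learnability with bounded joint information is equivalent to finite Littlestone dimension \cite{pradeep,zoo}. Brown et al.\ \cite{brown} gave prediction problems in which every accurate learner must memorize, using the same conditional form of the joint information that appears in our proof. Livni \cite{livni} proved lower bounds in convex optimization that also apply to the individual-sample sum. These works do not separate the two measures, and we know of no earlier separation that holds against all learners. Conditional mutual information \cite{sz,hw} is a different measure, to which our lower bounds do not apply.

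\subsection{Techniques and comparisons}
We take from \cite{haru} the idea of hiding the sample in a random family of sets that contains it. To make this work for nonuniform distributions, we use the second-moment calculation behind the leftover hash lemma \cite{ill}. To make the hidden information necessary for prediction, we mask the labels with keys distributed by a standard secret sharing scheme \cite{bl}. The resulting classes are partial concept classes in the sense of \cite{ahhm}. The main step of the lower bound extracts from an arbitrary accurate predictor the name of a bit that its sample exposed. It relies on a concentration inequality proved by the method of Finner \cite{finner}; see also \cite{glss}. The matching upper bound uses a supersample, as in \cite{sz}.

\section{Problem formulation and main results}\label{sec:main}
A learning problem consists of a countable instance space $\mathcal Z$, a hypothesis space $\mathcal W$, a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, and a family $\mathcal P$ of target distributions. A pair $(\mu,\mu')$ is \emph{admissible} if $\mu'\in\mathcal P$ and $\mu\ll\mu'$. The family is \emph{hereditary} if $\nu\ll\mu'\in\mathcal P$ implies $\nu\in\mathcal P$. This is what we mean by distribution-free: both the family of all distributions and the family of those realizable by a concept class are hereditary.

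In \emph{binary classification}, $\mathcal Z=\mathcal X\times\{0,1\}$, the loss is the zero-one loss, and $\mathcal W=\{0,1\}^{\mathcal X}$ contains every predictor.

A learner is a randomized map from independent examples $Z^n=(Z_1,\dots,Z_n)$ to $W\in\mathcal W$. The first $\beta n$ examples have law $\mu'$ and the others have law $\mu$. We write
\begin{align*}
L_{\mu'}(w)&=\E_{Z\sim\mu'}[\ell(w,Z)], & \hat L(w)&=\frac1n\sum_{i=1}^n\ell(w,Z_i),\\
I_\ind&=\sum_{i=1}^nI(W;Z_i), & I_\joint&=I(W;Z^n).
\end{align*}
Information is measured in nats. Independence gives $I_\ind\le I_\joint$.

\subsection{The two regularized objectives}
Define
\[
F_\ind=\E[\hat L(W)]+\frac{I_\ind}{n},\qquad F_\joint=\E[\hat L(W)]+\frac{I_\joint}{n}.
\]
The first is \eqref{eq:original} with $k=n$ and equal weights on all examples, and the second is its relaxation. The Gibbs objective with $k=n$ is at least $F_\joint$ for every prior. Both objectives certify the target risk, because $F_\ind\le F_\joint$ and
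\begin{equation}\label{eq:cert}
\E[L_{\mu'}(W)]\le\frac{e}{e-1}\bigl(F_\ind+(1-\beta)D(\mu\|\mu')\bigr).
\end{equation}
For realizable targets this is the fast-rate bound \cite[Theorem 3]{wu} with $\eta=1$ and $c=1-1/e$. It holds in general: the Donsker--Varadhan inequality gives
\[
D(P_{WZ_i}\|P_W\otimes\mu')\ge-\E[\ell(W,Z_i)]+(1-1/e)\E[L_{\mu'}(W)],
\]
and we average over $i$. Throughout, a certificate means \eqref{eq:cert} with these constants, which are valid for every loss in $[0,1]$.

If the target were known, a constant learner would be optimal and would use no information. We therefore compare learners that must work for all of $\mathcal P$.

\subsection{Lower bound when the information may grow with the divergence}
The bound \eqref{eq:cert} already pays for $D(\mu\|\mu')$, so little is lost if $I_\ind$ grows slowly with it. Any growth at all permits an unbounded gap.

\begin{theorem}[Unbounded gap]\label{thm:unbounded}
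Let $\psi:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. There is a binary classification problem, with a family $\mathcal P$ of finitely supported targets, such that:
\begin{itemize}
\item[(a)] For every $n\ge2$ and every $\beta$, some learner satisfies $L_{\mu'}(W)=\hat L(W)=0$ almost surely and
\[
I_\ind\le\psi\bigl(D(\mu\|\mu')\bigr)
\]
for all admissible pairs.
\item[(b)] For every sample size and every learner,
\[
\sup_{\mu=\mu'\in\mathcal P}\E[L_{\mu'}(W)]<\frac12\quad\Longrightarrow\quad\sup_{\mu=\mu'\in\mathcal P}I_\joint=\infty .
\]
\end{itemize}
\end{theorem}

See Appendix~\ref{app:unbounded} for the proof. With $\psi(x)=1+x$ and $\beta=0$, for instance, \eqref{eq:cert} certifies a risk of order $1/n+D(\mu\|\mu')$. On the same problem, any learner whose relaxed objective is uniformly bounded, for any finite $k$, has worst-case risk at least $1/2$.

\subsection{Lower bound in the distribution-free setting}
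The family in Theorem~\ref{thm:unbounded} is not hereditary. We next require a single information bound for all realizable targets and all sources.

\begin{theorem}[Distribution-free gap]\label{thm:free}
For every $n\ge10^6$ there is a finite binary classification problem, in which $\mathcal P$ consists of all distributions realizable by a partial concept class, such that:
\begin{itemize}
\item[(a)] For every $\beta$, some learner with $n$ examples satisfies $L_{\mu'}(W)=\hat L(W)=0$ almost surely and
\[
I_\ind\le2\ln n+1
\]
for all admissible pairs.
\item[(b)] Let $N\ge n$ and $0\le\epsilon\le1/2$. If a learner with $N$ examples has $\E[L_{\mu'}(W)]\le\epsilon$ whenever $\mu=\mu'\in\mathcal P$, then for one such pair
\begin{equation}\label{eq:lower}
I_\joint\ge(1-2\epsilon)\,n\ln\frac{n^2}{14000\,N\ln^2n}-2 .
\end{equation}
\end{itemize}
\end{theorem}

See Appendix~\ref{app:free} for the proof.

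\begin{remark}
With $n$ examples, $F_\ind\le(2\ln n+1)/n$. For large $n$, the same guarantee on $F_\joint$ needs more than $n^2/(40000\ln^2n)$ examples. Indeed, a learner with that guarantee has risk at most $1/4$ by \eqref{eq:cert} when $\mu=\mu'$. With at most that many examples, \eqref{eq:lower} gives $I_\joint\ge n/2-2$, which is too large. (If $N<n$, pad the input with ignored examples.) The relaxation thus nearly squares the sample size.
\end{remark}

\subsection{Tightness of the lower bounds}
The following complement, proved in Appendix~\ref{app:converse}, shows that the two constructions are extremal.

\begin{proposition}[Subsampling]\label{prop:converse}
Suppose that $\mathcal P$ is hereditary or that $\beta=0$. Let a learner with $n$ examples satisfy $I_\ind\le\iota$ for all admissible pairs, and let $N=tn$ with $t\in\{1,\dots,n\}$. Given $\beta N$ target and $(1-\beta)N$ source examples, run it on $\beta n$ and $(1-\beta)n$ of them, drawn uniformly without replacement. For all admissible pairs, the output has the same law as before and
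\[
I(W;Z^N)\le n\ln\frac{n^2}{N}+4n+8\iota\ln(en).
\]
\end{proposition}

\begin{remark}
Taking $\beta=0$ shows that Theorem~\ref{thm:unbounded} is false for every bounded $\psi$. If $\iota=o(n)$ and $N=n^{b+o(1)}$ with $1\le b<2$, the proposition gives $(2-b+o(1))\,n\ln n$, which matches \eqref{eq:lower} as $\epsilon\to0$. The factor $1-2\epsilon$ is also exact. To see this, run the subsampled errorless learner with probability $1-2\epsilon$, and otherwise output a random constant label. The risk is $\epsilon$, and by convexity the information is multiplied by at most $1-2\epsilon$.
\end{remark}

\section{Application to convergence rates}\label{sec:rates}
Theorem~\ref{thm:free} uses a different problem for each $n$. These problems can be combined if the learner may decline to predict at a known cost that depends on the feature. For $\beta=0$, define
\[
V_\ind(n)=\inf\sup F_\ind,\qquad V_\joint(n)=\inf\sup F_\joint,
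\]
where the infimum is over learners with $n$ examples and the supremum is over admissible pairs.

\begin{corollary}[Rates before and after the relaxation]\label{cor:rates}
Consider problems with hereditary $\mathcal P$ and $\beta=0$.
\begin{itemize}
\item[(a)] Let $0<\gamma<1$. If $V_\ind(n)=O(n^{-\gamma})$, then
\[
V_\joint(n)=O\bigl((\ln n/n)^{\gamma/(1+\gamma)}\bigr).
\]
Some classification problem with a reject option has $V_\ind(n)=O(n^{-\gamma})$ and $V_\joint(n)$ of exactly this order.
\item[(b)] If $V_\ind(n)=O(\ln n/n)$, then $V_\joint(n)=O(\ln n/\sqrt n)$. Some classification problem with a reject option has $V_\ind(n)=O(\ln n/n)$ and $V_\joint(n)=\Omega(1/\sqrt n)$.
\end{itemize}
\end{corollary}

See Appendix~\ref{app:rates} for the proof. The central condition is used in \cite{wu} to improve the rate from $1/\sqrt n$ to $1/n$. By part (b), passing to joint information can undo this improvement, up to a logarithm.

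\section{The example and its algorithm}\label{sec:example}
\subsection{Construction}
Fix integers $n,q\ge2$ and a multiple $M$ of $nq$. Let $\mathcal T$ be the family of $n$-element subsets of $[M]=\{1,\dots,M\}$. Its size $\frac Mn\binom{M-1}{n-1}$ is divisible by $q$. A \emph{lock} is any subfamily $a\subset\mathcal T$ of size $|\mathcal T|/q$. All sums of bits below are modulo two.

A \emph{table} $c$ consists of the following bits:
\begin{itemize}
\item a label $y_j$ for each $j\in[M]$;
\item a pad $\kappa_{ij}$ for each ordered pair $i\ne j$;
\item a key bit $\tau_{a,j}$ for each lock $a$ and each $j\in[M]$;
\item for each lock $a$, each $j\in[M]$ and each $T\in a$, a \emph{block} of shares $(\sigma_{a,j,T,i})_{i\in T}$ satisfying $\sum_{i\in T}\sigma_{a,j,T,i}=\tau_{a,j}$.
\end{itemize}
The table defines $M$ examples $z_i(c)=(x_i(c),y_i)$. The feature $x_i(c)$ lists:
\begin{itemize}
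\item its index $i$;
\item the pads $\kappa_{ij}$ for $j\ne i$, and all shares whose last subscript is $i$;
\item the masked labels $y_i+\kappa_{ji}$ for $j\ne i$, and $y_i+\tau_{a,i}$ for every lock $a$.
\end{itemize}
Let $\mathcal X$ be the finite set of all such features. We regard $c$ as the partial concept that labels $x_i(c)$ by $y_i$ and is undefined elsewhere. A distribution is realizable if it is supported on the examples of one table. Let $\mu_c$ be the uniform distribution on the examples of $c$.

A table has two kinds of errorless predictors. On a feature with index $j$, the predictor $h_a$ adds $\tau_{a,j}$ to the masked label belonging to $a$. The predictor $g_i$ adds $\kappa_{ij}$ to the masked label belonging to $i$, or returns $y_i$ if $j=i$. One can compute $g_i$ from $z_i(c)$ alone, and $h_a$ from $(z_i(c))_{i\in T}$ for any $T\in a$.

\subsection{A learner with small individual-sample information}
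Let $J_1,\dots,J_n$ be the indices of the training examples. Let $U$ be the smallest repeated index, with $U=0$ if there is none. The learner proceeds as follows.
\begin{itemize}
\item If $U\ne0$, it outputs $g_U$.
\item If $U=0$, it draws a lock $G$ uniformly among those containing $\{J_1,\dots,J_n\}$, and outputs $h_G$.
\end{itemize}
This learner is always errorless on realizable data. A repeated index tends to have large probability, so naming it costs little information. When repetitions are unlikely, the other indices supply enough randomness to hide each one.

To make this precise, let $Q$ be the uniform law on locks and let $Q_T$ be the uniform law on locks containing $T$. For a nonnegative measure $\omega$ on $\mathcal T$ with total mass $|\omega|$, put
\[
\Phi(\omega)=|\omega|\,D\Bigl(\frac1{|\omega|}\sum_T\omega(T)Q_T\,\Big\|\,Q\Bigr),\qquad \Phi(0)=0 .
\]

\begin{lemma}\label{lem:hash}
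The function $\Phi$ is subadditive, and $\Phi(\omega)\le\min\{|\omega|\ln q,\ \sqrt q\,\|\omega\|_2\}$. For a fixed table and independent indices $J_i\sim p_i$, the learner above satisfies
\begin{equation}\label{eq:hash}
I_\ind\le H(U)+\sum_{i=1}^n\sum_jp_i(j)\Phi(\omega_{i,j}),
\end{equation}
where $\omega_{i,j}(T)=\Pp(\{J_1,\dots,J_n\}=T\mid J_i=j)$.
\end{lemma}

\subsection{Every accurate learner has large joint information}
A learner that outputs $h_a$ reveals that its sample contains a member of $a$, which is a rare event. A general learner need not output such a predictor. It could combine many keys, or use the shares in the test point. To cover all learners, we first show that any fixed predictor is accurate on very few tables.

\begin{lemma}\label{lem:fixed}
Let $C$ be a uniformly random table. For every $w:\mathcal X\to\{0,1\}$ and every $\lambda\ge0$,
\[
\E\bigl[\exp\bigl(\lambda M(1-2L_{\mu_C}(w))\bigr)\bigr]\le e^{\lambda^2M}.
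\]
\end{lemma}

An accurate output must therefore help to predict many bits of the table. Unless the joint information is already large, almost all of this help concerns bits exposed by the sample. Each bit is exposed with tiny probability, so naming an exposed bit is expensive.

\begin{lemma}\label{lem:lower}
Let $N\ge1$ and $\binom Nn/q+nN/M\le\pi\le1$, and put $\xi=(5+2N\ln M)M^{-1/3}$. Suppose a learner with $N$ examples has expected risk at most $\epsilon$ under $\mu=\mu'=\mu_c$ for every table $c$. Then, for some $c$,
\[
I_\joint\ge(1-2\epsilon-\xi)\ln\frac1\pi-\ln2 .
\]
\end{lemma}

The three lemmas are proved in Appendices~\ref{app:hash}--\ref{app:lower}.

\section{Concluding remarks}\label{sec:end}
The individual-sample objective proposed in \cite{wu} can be much stronger than its relaxation, whichever learner is used for the relaxed problem. The gap can be unbounded if the information is allowed to grow with the domain divergence. In the distribution-free setting it is polynomial, and we have found its leading constant and its effect on polynomial rates.

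Our examples are very large and are designed for this comparison. We do not claim that such gaps occur in common models. We also leave open whether they occur for total binary concept classes or when $\mathcal P$ contains all distributions, and whether the logarithmic gap in Corollary~\ref{cor:rates}(b) can be closed.

\appendices

\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}
Subadditivity follows from convexity of the divergence. By symmetry, $Q(a\ni T)=1/q$ for every $T$. Hence the mixture in the definition of $\Phi$ has density
\[
\frac q{|\omega|}\sum_T\omega(T)\mathbf 1\{T\in a\}
\]
with respect to $Q$. This is at most $q$, which gives $\Phi(\omega)\le|\omega|\ln q$.

Under $Q$, the indicators have variance at most $1/q$. They are negatively correlated because $a$ is a uniform subset of fixed size. The $\chi^2$-divergence of the mixture from $Q$ is therefore at most $q\|\omega\|_2^2/|\omega|^2$. The second bound follows from $D\le\ln(1+\chi^2)\le\sqrt{\chi^2}$.

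Set $G=\emptyset$ when $U\ne0$. For a fixed table, $W$ is a function of $(U,G)$ and $Z_i$ is a function of $J_i$. Thus
\[
I(W;Z_i)\le I(U;J_i)+\Pp(U=0)\,I(G;J_i\mid U=0).
\]
By independence, the first terms sum to at most $H(U)$. In the second term, replacing the conditional marginal of $G$ by $Q$ can only increase the average divergence. This gives the bound $\sum_jp_i(j)\Phi(\omega_{i,j})$. \qed

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}
Call a family of random variables $(Y_i)_{i\in[M]}$ \emph{good} if
\begin{equation}\label{eq:good}
\E\Bigl[\prod_if_i(Y_i)\Bigr]\le\prod_i\bigl(\E[f_i(Y_i)^2]\bigr)^{1/2}
\end{equation}
for all nonnegative functions $f_i$. We use two facts.
\begin{itemize}
\item A family is good if deleting some member leaves an independent family. This follows from the Cauchy--Schwarz inequality.
\item If two good families $(Y_i)$ and $(Y_i')$ are independent of each other, then $((Y_i,Y_i'))_i$ is good. To see this, apply \eqref{eq:good} to $Y'$ with $Y$ fixed, and then to $Y$.
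\end{itemize}

We claim that $(z_i(C))_i$ is good. Condition on all labels, pads and key bits. The blocks of shares are then independent, and any $n-1$ shares in a block are independent and uniform. Each block, with constants assigned to the indices outside $T$, is good by the first fact. The second fact gives
\[
\E\Bigl[\prod_if_i(z_i)\Bigm|y,\kappa,\tau\Bigr]\le\prod_i\tilde f_i,\qquad \tilde f_i=\bigl(\E[f_i(z_i)^2\mid y,\kappa,\tau]\bigr)^{1/2}.
\]
Since $n\ge2$, the shares held by $i$ are uniform whatever the keys are. Hence $\tilde f_i$ depends only on $y_i$, on $(\kappa_{ij},\kappa_{ji})_{j\ne i}$ and on $(\tau_{a,i})_a$. The labels, pads and key bits are independent, and each is used by at most two indices. The same two facts give $\E[\prod_i\tilde f_i]\le\prod_i(\E[\tilde f_i^2])^{1/2}$, which proves the claim.

The masks $\kappa_{ji}$ and $\tau_{a,i}$ are independent uniform bits. They are also independent of $y_i$ and of the pads and shares listed in $x_i$. Therefore $y_i$ is independent of $x_i$, and $s_i=(-1)^{w(x_i)+y_i}$ is a uniform sign. Since $M(1-2L_{\mu_C}(w))=\sum_is_i$, taking $f_i=e^{\lambda s_i}$ bounds the expectation by $(\cosh2\lambda)^{M/2}\le e^{\lambda^2M}$. \qed

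\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
We use the following consequence of data processing, valid for any event $E$:
\begin{equation}\label{eq:event}
D(P\|P')\ge P(E)\ln\frac1{P'(E)}-\ln2 .
\end{equation}
Let $C$ be a uniform table, and let $J=(J_1,\dots,J_N)$ be independent uniform indices. Run the learner on $(z_{J_i}(C))_{i\le N}$. The average of $I_\joint$ over tables is
\[
\mathcal I=I(W;J\mid C)=I(W,C;J)\le N\ln M .
\]
It suffices to bound $\mathcal I$ from below.

\emph{Step 1: exposed bits.} List the labels, pads and key bits first, and then all but one share from each block. These are independent uniform bits $C_1,\dots,C_B$ that determine the table. Write $\bar J=\{J_1,\dots,J_N\}$. We say that $J$ \emph{exposes}
\begin{itemize}
\item $y_j$ if $j\in\bar J$;
\item $\kappa_{ij}$ if $i\in\bar J$ or $j\in\bar J$;
\item $\tau_{a,j}$ if $j\in\bar J$ or $\bar J$ contains some $T\in a$;
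\item a share in block $(a,j,T)$ if $T$ meets $\bar J$.
\end{itemize}
Let $\mathcal E(J)\subset[B]$ be the set of exposed positions. For a fixed lock $a$, the probability that $\bar J$ contains a member of $a$ is at most $\binom Nn|a|\,n!/M^n\le\binom Nn/q$. Consequently,
\begin{equation}\label{eq:rare}
\Pp(l\in\mathcal E(J))\le\pi\qquad\text{for every }l\in[B].
\end{equation}

Fix $J$ and $l\notin\mathcal E(J)$. There is a bijection on tables that flips $C_l$ and changes neither $C_{<l}$ nor the observed examples:
\begin{itemize}
\item for a label or a pad, flip that bit alone;
\item for $\tau_{a,j}$, also flip, for each $T\in a$, one share $\sigma_{a,j,T,i}$ with $i\in T\setminus\bar J$;
\item for a share, also flip the unlisted share of its block.
\end{itemize}
Thus $C_l$ is uniform given $(J,W,C_{<l})$ whenever $l\notin\mathcal E(J)$.

\emph{Step 2: unexposed bits carry little bias.} Define
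\[
\theta_l=\E[(-1)^{C_l}\mid W,C_{<l}],\qquad\Sigma=\sum_{l=1}^B\theta_l^2 .
\]
The divergence of a uniform bit from a bit with bias $\theta$ is $-\frac12\ln(1-\theta^2)\ge\theta^2/2$. The chain rule and Step 1 give
\begin{align}
\mathcal I\ge I(C;J\mid W)&=\sum_l\E\bigl[D(P_{C_l|J,W,C_{<l}}\|P_{C_l|W,C_{<l}})\bigr]\nonumber\\
&\ge\frac12\,\E\Bigl[\sum_{l\notin\mathcal E(J)}\theta_l^2\Bigr].\label{eq:unexposed}
\end{align}

\emph{Step 3: accuracy forces large total bias.} Put $\Gamma=1-2L_{\mu_C}(W)$ and $\lambda=M^{-1/3}$, so that $\lambda^2M=1/\lambda$. Consider the likelihood ratio
\[
R=2^BP_{C|W}(C\mid W)=\prod_l\bigl(1+\theta_l(-1)^{C_l}\bigr).
\]
Given $(W,C_{<l})$, its $l$th factor has mean $1+\theta_l^2\le e^{\theta_l^2}$. Hence $\E[Re^{-\Sigma}]\le1$. Changing measure to $P_W\otimes P_C$ and using Lemma~\ref{lem:fixed}, we also have $\E[R^{-1}e^{\lambda M\Gamma-\lambda^2M}]\le1$. By Cauchy--Schwarz,
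\[
\E\Bigl[\exp\Bigl(\tfrac12(\lambda M\Gamma-\lambda^2M-\Sigma)\Bigr)\Bigr]\le1 .
\]
Markov's inequality gives $\Pp(\Gamma\ge3\lambda,\ \Sigma\le1/\lambda)\le e^{-1/(2\lambda)}\le2\lambda$. Since $\Gamma\le1$ and $\E[\Gamma]\ge1-2\epsilon$, we have $\Pp(\Gamma\ge3\lambda)\ge1-2\epsilon-3\lambda$. Therefore
\begin{equation}\label{eq:large}
\Pp(\Sigma>1/\lambda)\ge1-2\epsilon-5\lambda .
\end{equation}

\emph{Step 4: naming an exposed bit.} Given $(W,C)$, use fresh randomness to draw $K\in[B]$ with probabilities $\theta_l^2/\Sigma$. Set $K=1$ if $\Sigma=0$. By \eqref{eq:unexposed},
\[
\Pp(K\notin\mathcal E(J),\ \Sigma>1/\lambda)\le\lambda\,\E\Bigl[\sum_{l\notin\mathcal E(J)}\theta_l^2\Bigr]\le2\lambda N\ln M .
\]
Together with \eqref{eq:large}, this gives $\Pp(K\in\mathcal E(J))\ge1-2\epsilon-\xi$. Under $P_K\otimes P_J$, the same event has probability at most $\pi$ by \eqref{eq:rare}. Data processing and \eqref{eq:event} now yield
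\[
\mathcal I=I(W,C;J)\ge I(K;J)\ge(1-2\epsilon-\xi)\ln\frac1\pi-\ln2 ,
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:unbounded}}\label{app:unbounded}
Use the construction with $n=2$. Take a target $\mu_c$ and a source $\mu\ll\mu_c$, and write $D=D(\mu\|\mu_c)$. Each index law $p_1,p_2$ has divergence at most $D$ from the uniform law. The set $A_i=\{j:p_i(j)>M^{-1/2}\}$ has uniform measure at most $M^{-1/2}$, so \eqref{eq:event} gives
\[
p_i(A_i)\le\zeta:=\frac{2(1+D)}{\ln M}.
\]
The measure $\omega_{1,j}$ gives mass $p_2(j')$ to $\{j,j'\}$ for $j'\ne j$. Split it according to whether $j'\in A_2$. The first part has mass at most $\zeta$, and the second has squared $\ell_2$-norm at most $M^{-1/2}$. By Lemma~\ref{lem:hash},
\[
\Phi(\omega_{1,j})\le\zeta\ln q+\sqrt q\,M^{-1/4},
\]
and the same holds for $\omega_{2,j}$.

Next let $u_j=p_1(j)p_2(j)$ and $\delta=\sum_ju_j$. Then $\delta\le\zeta+M^{-1/2}\le2\zeta$ and $\sum_j\sqrt{u_j}\le1$. Using $\ln(1/u)\le4u^{-1/4}$ and Cauchy--Schwarz, we obtain
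\[
H(U)\le\delta+4\sum_ju_j^{3/4}\le5\sqrt\delta .
\]
Substitution in \eqref{eq:hash} gives
\begin{equation}\label{eq:twobound}
I_\ind\le(1+D)\Bigl(\frac{10}{\sqrt{\ln M}}+\frac{4\ln q}{\ln M}+\frac{2\sqrt q}{M^{1/4}}\Bigr).
\end{equation}
Since $\delta\le1$ and $\Phi(\omega_{i,j})\le\ln q$, we also have $I_\ind\le5+2\ln q$ for every $D$.

For each $q\ge2$, choose $D_q$ with $\psi(D_q)\ge5+2\ln q$. Then choose a multiple $M_q$ of $2q$ so large that the right side of \eqref{eq:twobound} is at most $\psi(0)$ at $D=D_q$. Treating $D\le D_q$ and $D>D_q$ separately gives $I_\ind\le\psi(D)$.

Take the disjoint union over $q$ of the feature spaces, and let $\mathcal P$ consist of all the distributions $\mu_c$. The learner identifies the component from its first example, runs the algorithm of Section~\ref{sec:example} on its first two examples, and predicts zero on the other components. This proves (a).

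For (b), fix a learner with $N$ examples and worst-case risk $\epsilon<1/2$. Restricting its output to component $q$ preserves its risk there and cannot increase its information. As $q\to\infty$, both $\binom N2/q+2N/M_q$ and $\xi$ tend to zero, so the bound in Lemma~\ref{lem:lower} tends to infinity. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
For $n\ge10^6$ we have $n>5000\ln^2n$. Set
\[
q=\Bigl\lceil\Bigl(\frac n{5000\ln^2n}\Bigr)^n\Bigr\rceil .
\]
Choose a multiple $M$ of $nq$ with $M\ge n^3q$ and $(5+2n^2\ln M)M^{-1/3}\le n^{-2}$. Let $\mathcal P$ be the family of all realizable distributions.

\emph{Part (a).} An admissible pair is supported on a single table, so Lemma~\ref{lem:hash} applies. Put $m_j=\sum_ip_i(j)$. Then $\sum_jm_j=n$ and $\Pp(U=j)\le m_j^2/2$ for $j\ne0$. Jensen's inequality gives
\[
H(U)\le2\ln\sum_u\sqrt{\Pp(U=u)}\le2\ln(1+n/\sqrt2)\le2\ln n .
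\]
It remains to show that the double sum in \eqref{eq:hash} is at most one.

Suppose first that $\|m\|_2\le40\ln n$. The measure $\omega_{i,j}$ is supported on sets $T\ni j$, and $\omega_{i,j}(T)\le\prod_{j'\in T\setminus\{j\}}m_{j'}$. Indeed, the expansion of this product contains the probability of every assignment of $T\setminus\{j\}$ to the other $n-1$ draws. Hence
\[
q\|\omega_{i,j}\|_2^2\le q\,\frac{\|m\|_2^{2(n-1)}}{(n-1)!}\le qn\Bigl(\frac{1600e\ln^2n}{n}\Bigr)^n\le2n(0.87)^n\le n^{-2}.
\]
Every $\Phi(\omega_{i,j})$ is therefore at most $1/n$, as required.

Suppose instead that $\|m\|_2>40\ln n$. By the triangle inequality, one of the two domains, with $r$ examples and index law $p$, satisfies $s:=r\|p\|_2>20\ln n$. Put $v_j=rp(j)$, so that $\sum_jv_j=r$ and $v_j\le s$. The probability that these $r$ indices are distinct is
\[
\frac{r!}{r^r}\sum_{|T|=r}\prod_{j\in T}v_j\le\frac{r!}{r^r}\prod_j(1+v_j)\le e\sqrt r\,\exp\Bigl(-\sum_j\bigl(v_j-\ln(1+v_j)\bigr)\Bigr).
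\]
Since $v-\ln(1+v)\ge v^2/(2(1+v))$, the sum in the exponent is at least $s^2/(2(1+s))\ge s/4$. Thus $\Pp(U=0)\le e\sqrt n\,n^{-5}\le n^{-3}$. The double sum is at most $n\,\Pp(U=0)\ln q\le1$, because $q\le n^n$.

\emph{Part (b).} Let $\Delta=n\ln\bigl(n^2/(14000N\ln^2n)\bigr)$. There is nothing to prove if $\Delta\le0$. Otherwise $n\le N\le n^2$, and
\[
\frac1q\binom Nn+\frac{nN}M\le\frac2q\binom Nn\le2\Bigl(\frac{5000eN\ln^2n}{n^2}\Bigr)^n\le e^{-\Delta}.
\]
Apply Lemma~\ref{lem:lower} with $\pi=e^{-\Delta}$. Since $\xi\le n^{-2}$ and $\Delta\le n^2$, we have $\xi\Delta+\ln2\le2$, which gives \eqref{eq:lower}. \qed

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}
The subsample has the law of the original input, so the output law is unchanged. Omit any domain with no examples. For each remaining domain $d$, let $n_d$ be its number of input positions, and draw a pool of $n^2$ independent examples from its distribution. Denote the pools by $X$.

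Generate $Z^N$ by choosing $tn_d$ slots from each pool without replacement. Let $\Pi$ be the ordered list of these slots, and let $\Pi'$ be the list of slots passed to the original learner. Then
\[
I(W;Z^N)\le I(W;X)+I(W;\Pi\mid X)\le I(W;X)+I(\Pi';\Pi),
\]
and
\begin{equation}\label{eq:slots}
I(\Pi';\Pi)=\sum_d\ln\frac{\binom{n^2}{n_d}}{\binom{tn_d}{n_d}}\le\sum_dn_d\ln\frac{en^2}{tn_d}\le n\ln\frac{n^2}N+n\ln(2e).
\end{equation}

We bound $I(W;X)$ by the chain rule, revealing the source pool before the target pool. Consider the element $X_{d,j}$, and condition on the values of all earlier elements. The input position at which $X_{d,j}$ is used, if any, is independent of the pools. Each position $i$ of domain $d$ has probability $1/n^2$. The chain-rule term is therefore at most $n^{-2}\sum_i\Lambda_i$, where $\Lambda_i$ is the information between $W$ and $X_{d,j}$ given that it is used at position $i$.

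Compare this with an experiment in which every input position chooses a slot of its pool independently and uniformly. An already revealed slot supplies its fixed value, and any other slot supplies a fresh draw from that domain. This is independent sampling from a pair $(\nu,\nu')$. Here $\nu\ll\mu$, and $\nu'$ has the same support as $\mu'$; if $\beta=0$, we take $\nu'=\mu'$. The pair is therefore admissible.

Position $i$ of domain $d$ receives a fresh draw with probability $u/n^2$, where $u=n^2-j+1$. Let $\Lambda_i'$ be the value of $I(W;Z_i)$ in the comparison experiment given that the draw is fresh. This conditioning does not change the channel from $Z_i$ to $W$, so concavity in the input law gives
\[
\frac u{n^2}\Lambda_i'\le I_{\nu,\nu'}(W;Z_i).
\]
Keep this conditioning, assign slot $j$ to position $i$, and let $E$ be the event that the slots within each domain are distinct. The event $E$ is independent of $Z_i$ and has probability at least $1-\binom n2/n^2\ge1/2$. Given $E$, the experiment is exactly the one defining $\Lambda_i$. Hence
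\[
\tfrac12\Lambda_i\le I(W;Z_i\mid\mathbf 1_E)\le\Lambda_i'+\ln2 .
\]
The chain-rule term is thus at most $2\iota/u+2n_d(\ln2)/n^2$. Summing over $j$ and over at most two domains gives
\[
I(W;X)\le4\iota(1+2\ln n)+2n\ln2 .
\]
Adding \eqref{eq:slots} completes the proof, since $1+3\ln2<4$. \qed

\section{Proof of Corollary~\ref{cor:rates}}\label{app:rates}
\emph{Upper bounds.} Suppose a learner with $n$ examples has $F_\ind\le v$ for all admissible pairs. Then $I_\ind\le nv$. Since $(\mu,\mu)$ is admissible, \eqref{eq:cert} gives $\E[L_\mu(W)]\le2v$.

Given $N$ with $n\le N\le n^2$, apply Proposition~\ref{prop:converse} to the first $n\lfloor N/n\rfloor\ge N/2$ examples. The expected empirical risk on all $N$ examples is a convex combination of the original expected empirical risk and $\E[L_\mu(W)]$. Hence
\[
V_\joint(N)\le2v+\frac nN\Bigl(\ln\frac{2n^2}N+4+8v\ln(en)\Bigr).
\]
For large $N$, take $n=\lceil(N/\ln N)^{1/(1+\gamma)}\rceil$ in (a) and $n=\lceil\sqrt N\rceil$ in (b).

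\emph{Lower bounds.} Let $\rho(r)=r^{-\gamma}$ in (a) and $\rho(r)=\ln r/r$ in (b). Take the disjoint union of the problems in Theorem~\ref{thm:free} with parameters $r=2^{20},2^{21},\dots$. Let $\mathcal P$ be the union of their families, which is hereditary. A predictor may output $0$, $1$ or ``reject''. A correct label costs zero, a wrong label costs one, and rejection on component $r$ costs $\rho(r)$.

With $n\ge3$ examples, a learner can identify the component $r$. If $r\le n$, it runs the learner of Theorem~\ref{thm:free}(a) on the first $r$ examples. Otherwise it always rejects. Thus
\[
V_\ind(n)\le\max\{\rho(n),\ (2\ln n+1)/n\}.
\]

Now consider any learner with $N\ge r$ examples. If $F_\joint\le\rho(r)/8$ throughout component $r$, then \eqref{eq:cert} bounds its expected risk there by $\rho(r)/4$ when $\mu=\mu'$. Replacing each rejection by the label zero gives a binary learner with expected error at most $1/4$ and no more information. By Theorem~\ref{thm:free}(b),
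\[
V_\joint(N)\ge\min\Bigl\{\frac{\rho(r)}8,\ \frac r{2N}\ln\frac{r^2}{14000N\ln^2r}-\frac2N\Bigr\}.
\]
For (a), choose $r$ within a factor of two of $(N/\ln N)^{1/(1+\gamma)}$. Since $\gamma<1$, the logarithm is of order $\ln N$, and both terms have order $(\ln N/N)^{\gamma/(1+\gamma)}$. For (b), choose $r$ between $200\sqrt N\ln N$ and $400\sqrt N\ln N$. For large $N$ we have $r\le N$ and the logarithm is at least one, so both terms are $\Omega(1/\sqrt N)$. \qed

\end{document}
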